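# Accuracy Analysis of the Limit Information Matrices in Belief Propagation for Pairwise Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When neighboring agents share linear Gaussian observations, the information matrices exchanged by Gaussian belief propagation (BP) always converge. On a network with cycles, however, their limit need not give the correct covariances. In this paper, we ask how much information this limit can misreport. The limit matrices determine an estimate $\mathcal I_{\rm BP}$ of the mutual information $\mathcal I$ between the unknowns and the observations. We prove that $|\mathcal I-\mathcal I_{\rm BP}|\le \mathcal I_{\rm BP}/g$, where $g$ is the length of the shortest cycle. The bound holds for all degrees, state dimensions and signal-to-noise ratios, and it does not require the belief means to converge. The constant $1/g$ is best possible on every network with a cycle. In particular, BP never claims more than $3/2$ times the information actually present.

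## 1. Introduction

In power state estimation, synchronization and cooperative localization, a measurement often involves the states of exactly two neighboring agents. Du, Ma, Wu, Kar and Moura [1] studied Gaussian BP for this pairwise linear Gaussian model, building on [2]. They showed that the message information matrices have a unique limit, and that the means converge to the optimal estimate exactly when a matrix $Q$ built from this limit satisfies $\rho(Q)<1$. Their analysis does not say how accurate the limit is. On loopy graphs the covariances reported by BP are generally wrong [3].

Existing error bounds depend on the interactions being weak. The closest to ours is due to Johnson, Chernyak and Chertkov [4, Theorem 3]. For $N$ scalar variables, girth $g$ and walk-summability radius $\varrho<1$, it gives
$$|\mathcal I-\mathcal I_{\rm BP}|\le \frac{N\varrho^g}{2g(1-\varrho)}.$$
A similar bound for variances appears in [5]. For vector states, Marelli, Sui, Fu and Sun [6] bound the error of the information matrices in terms of the cycle-free depth, under a dominance assumption. These results are effective for weak coupling. However, for relative measurements on a ring, the bound of [4] grows linearly with the signal-to-noise ratio (SNR), while $\mathcal I$ grows only logarithmically.

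In this paper, we determine the worst-case relative error with no restriction on the interactions. If $N$ is the total dimension of the unknowns, we show that
$$\Big(1-\frac1g\Big)\mathcal I_{\rm BP}\ \le\ \mathcal I\ \le\ \mathcal I_{\rm BP}+\frac1g\min\big\{\mathcal I_{\rm BP},\ N(1+\log(g+1))\big\},$$
and that the left constant is sharp on every network of girth $g$.

Note that sharp worst-case results are known for the BP approximation of the permanent of a nonnegative matrix. Anari and Rezaei [7] found the universal factor, and Dong and Jain [8] found its optimal dependence on the girth. A permanent has no cancellation, and its logarithmic error is bounded independently of the weights. Here cancellation makes the error unbounded on a fixed graph, and a different argument is needed. The algebraic structure of the BP covariance equations, a separate question, is studied in [9].

## 2. Computation Model

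Let the network be a finite simple graph with at least one cycle, and let $g\ge3$ be its girth. Agent $i$ has an unknown $x_i\sim\mathcal N(0,W_i)$ of dimension $N_i$, and $N=\sum_iN_i$. Each link $e=\{i,j\}$ carries an observation
$$y_e=A_{e,i}x_i+A_{e,j}x_j+z_e,\qquad z_e\sim\mathcal N(0,R_e).\tag{1}$$
All $x_i$ and $z_e$ are independent, and $W_i,R_e\succ0$. Unlike [1], we impose no rank condition on the real matrices $A_{e,i}$.

Both BP and the mutual information are compatible with whitening, which replaces $A_{e,i}$ by $R_e^{-1/2}A_{e,i}W_i^{1/2}$. We therefore take $W_i=I$ and $R_e=I$. Stack (1) as $y=Ax+z$ and put
$$\Sigma=(I+A^TA)^{-1},\qquad \Omega=(I+AA^T)^{-1},\qquad \mathcal I=\tfrac12\log\det(I+A^TA).\tag{2}$$
Here $\Sigma$ is the error covariance of the centralized estimator, and $\mathcal I$ is the mutual information between $x$ and $y$ in nats.

The factor graph $\mathcal F$ has the agents and the links as vertices, and its girth is $2g$. Its edges are the *half-links* $h=(e,i)$ with $i\in e$. We write $\bar h$ for the other half of the same link, $\mathcal B(i)$ for the set of half-links at $i$, and $A_h=A_{e,i}$.

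For $h=(e,i)$, let $C_h$ be the limit covariance of the message from $i$ to $e$. The fixed point equations of [1] read
$$C_h^{-1}=I+\sum_{h'\in\mathcal B(i)\setminus h}A_{h'}^T\Lambda_{h'}A_{h'},\qquad \Lambda_h=(I+K_{\bar h})^{-1},\qquad K_h=A_hC_hA_h^T.\tag{3}$$
Thus $A_h^T\Lambda_hA_h$ is the limit information matrix of the message from $e$ to $i$. The belief covariance $P_i$ and the predicted covariance $S_e$ of $y_e$ are given by
$$P_i^{-1}=I+\sum_{h\in\mathcal B(i)}A_h^T\Lambda_hA_h,\qquad S_e=I+K_h+K_{\bar h}.\tag{4}$$
The information reported by BP is
$$\mathcal I_{\rm BP}=\frac12\sum_i\log\det P_i^{-1}+\frac12\sum_e\log\frac{\det(I+K_h)\det(I+K_{\bar h})}{\det S_e}.\tag{5}$$
This is the standard Bethe estimate, the vector form of [4, eq. (3)]. Each term is available locally, and (5) is exact on trees.

## 3. Accuracy Analysis

We fix the network and all dimensions, and regard the blocks $A_h$ as variables. The plan is to pass to a model on which BP performs worst and to exploit the first-order conditions there.

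We begin with two properties of (3)–(5). The first uses the monotonicity and scaling properties from [1, 2]. The second uses the stationarity of the Bethe functional [10].

**Property 1.**

P 1.1: For every $A$, equation (3) has exactly one positive definite solution, and it depends smoothly on $A$.

P 1.2: Let $X$ be symmetric. If both blocks of a link $e$ are multiplied on the left by $I+\tau X$, the derivatives at $\tau=0$ are
$$\dot{\mathcal I}=\operatorname{tr}X(I-\Omega_{ee}),\qquad \dot{\mathcal I}_{\rm BP}=\operatorname{tr}X(I-S_e^{-1}).$$
If all blocks at an agent $i$ are multiplied on the right by $I+\tau X$, they are
$$\dot{\mathcal I}=\operatorname{tr}X(I-\Sigma_{ii}),\qquad \dot{\mathcal I}_{\rm BP}=\operatorname{tr}X(I-P_i).$$

*Proof.* Write (3) as $J=\mathcal G(J)$, where $J$ is block diagonal with blocks $C_h^{-1}$. The map $\mathcal G$ is monotone and bounded, and $\mathcal G(J)\succeq I$. Its iterates from $I$ therefore increase to a fixed point. For $\alpha\ge1$,
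$$\mathcal G(\alpha J)\preceq\alpha\,\mathcal G(J)-(\alpha-1)I.\tag{6}$$
Let $J,J'$ be fixed points, and let $\alpha$ be least with $J'\preceq\alpha J$. If $\alpha>1$, then (6) gives $J'\preceq\alpha J-(\alpha-1)I$, contradicting minimality. By symmetry, $J=J'$.

The derivative $\mathcal L$ of $\mathcal G$ at $J$ preserves positive semidefiniteness, and (6) gives $\mathcal L(J)\preceq J-I\prec J$. Hence $\mathcal L$ has spectral radius below one, and the implicit function theorem proves P 1.1.

For P 1.2, the gradient of $\mathcal I$ in $A$ is $A\Sigma=\Omega A$, which gives both formulas for $\dot{\mathcal I}$. Since $P_i^{-1}=C_h^{-1}+A_h^T\Lambda_hA_h$ and $S_e=\Lambda_h^{-1}+K_h$, we have
$$\Lambda_hA_hP_i=S_e^{-1}A_hC_h,\qquad \Lambda_hA_hP_iA_h^T\Lambda_h=\Lambda_h-S_e^{-1}.$$
Regard (5) as a function of independent variables $A_h$ and $K_h$. By the second identity, its gradient in each $K_{\bar h}$ vanishes at the fixed point. So the total gradient of $\mathcal I_{\rm BP}$ in $A_h$ is $\Lambda_hA_hP_i=S_e^{-1}A_hC_h$. Summing the contributions of the half-links of $e$, or of those at $i$, gives the two remaining formulas. ∎

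### Overstatement of the information

The next property brings in the girth. Put $n=g-1$.

**Property 2.** There are matrices $M_h\succeq0$, with $M_h+M_{\bar h}\preceq\Omega_{ee}-\Omega_{ee}^2$ on every link, such that the following holds. For any square matrices $Z_h$ with $Z_h+Z_h^T\succeq0$,
$$n\sum_{h=(e,i)}\operatorname{tr}(Z_h\Omega_{ee}K_h\Omega_{ee})\le\sum_h\operatorname{tr}\Big[\Big(\frac n2(Z_h+Z_h^T)+Z_h^TZ_h+K_{\bar h}^2\Big)M_h\Big].\tag{7}$$

*Proof.* Let $u=(u_e)$ be any vector and let $\xi=A^Tu$. We first claim that, for $h=(e,i)$,
$$u_e^TK_hu_e\le|\xi_i|^2+\sum_{h'=(f,i)\ne h}u_f^T(I+K_{\bar h'})u_f.\tag{8}$$
Let $H$ be the block row with entries $I$ and $-A_{h'}^T\Lambda_{h'}^{1/2}$. Let $q$ be the column with entries $\xi_i$ and $\Lambda_{h'}^{-1/2}u_f$. Then $Hq=A_h^Tu_e$ and $HH^T=C_h^{-1}$. Thus
$$u_e^TK_hu_e=q^TH^T(HH^T)^{-1}Hq\le|q|^2,$$
which is (8).

Let $\mathcal W(h)$ be the set of non-backtracking walks in $\mathcal F$ that start at $e$ and have first step $h$. For such a walk $w$, let $|w|$ be its length, $l(w)$ its last half-link, and $v$ its endpoint. Define
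$$T_w=\begin{cases}\Omega_{ev}&\text{if $v$ is a link},\\ (\Omega A)_{ev}&\text{if $v$ is an agent}.\end{cases}$$
Take $u_f=\Omega_{fe}c$ with $c$ arbitrary, and apply (8) recursively to depth $k\ge 1$. This gives
$$\Omega_{ee}K_h\Omega_{ee}\preceq\sum_{\substack{w\in\mathcal W(h)\\|w|\le2k}}T_wT_w^T+\sum_{\substack{w\in\mathcal W(h)\\|w|=2k}}T_wK_{\overline{l(w)}}T_w^T.\tag{9}$$

Set $\gamma_\ell=1$ for $\ell<g$, $\gamma_g=\frac12$, and $\gamma_\ell=0$ for $\ell>g$. Define
$$M_h=\sum_{w\in\mathcal W(h)}\gamma_{|w|}T_wT_w^T.$$
Two distinct non-backtracking walks from $e$ with the same endpoint have total length at least $2g$. If they share their first step, the total is at least $2g+2$. Since $e$ has only two half-links, the walks ending at any given vertex have total weight at most one, and those ending at $e$ have weight zero. The identity $\Omega=\Omega^2+(\Omega A)(\Omega A)^T$ now gives $M_h+M_{\bar h}\preceq\Omega_{ee}-\Omega_{ee}^2$.

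We have $\sum_{k\ge1}2\gamma_{2k}=n$. Because $n\ge2$, we also have $\sum_{2k\ge\ell}2\gamma_{2k}\le n\gamma_\ell$ for every $\ell\ge1$. Multiplying (9) by $2\gamma_{2k}$ and summing over $k$ therefore yields
$$n\,\Omega_{ee}K_h\Omega_{ee}\preceq nM_h+2\sum_{\substack{w\in\mathcal W(h)\\|w|\text{ even}}}\gamma_{|w|}T_wK_{\overline{l(w)}}T_w^T.$$
Taking the trace against $Z_h$ preserves this inequality. In the last sum, use
$$2\operatorname{tr}\big(Z_hT_wK_{\overline{l(w)}}T_w^T\big)\le\|Z_hT_w\|_F^2+\|K_{\overline{l(w)}}T_w^T\|_F^2,$$
and then sum over $h$.

The first terms contribute at most $\sum_h\operatorname{tr}(Z_h^TZ_hM_h)$. For the second terms, reversal $w\mapsto w^*$ is a length-preserving bijection of the even walks, with $w^*\in\mathcal W(l(w))$ and $T_{w^*}=T_w^T$. They therefore contribute at most $\sum_h\operatorname{tr}(K_{\bar h}^2M_h)$. This proves (7). ∎

We now choose the $Z_h$ so that the two halves of a link carry the same matrix on the right of (7).

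**Property 3.** Let $0\le\theta\le1-1/g$. If $I-\Omega_{ee}=\theta(I-S_e^{-1})$ on every link, then $A=0$.

*Proof.* On a link $e$ with halves $h,\bar h$, write
$$K=K_h+K_{\bar h},\qquad D=\tfrac12(K_h-K_{\bar h}),\qquad \chi=K(K+nI)^{-1},\qquad\omega=\Omega_{ee}.$$
By hypothesis $\omega=I-\theta K(I+K)^{-1}$, so $K$, $\chi$ and $\omega$ commute. Choose
$$Z_h=\tfrac12K+\chi D,\qquad Z_{\bar h}=\tfrac12K-\chi D.$$
Since $\pm D\preceq K/2$, we can write $D=\frac12K^{1/2}EK^{1/2}$ with $\|E\|\le1$. The two matrices are then $\frac12K^{1/2}(I\pm\chi E)K^{1/2}$. As $\|\chi E\|\le1$, their symmetric parts are positive semidefinite.

Because $(K+nI)\chi=K$, the terms linear in $D$ cancel in the matrix multiplying $M_h$ in (7), and likewise for $M_{\bar h}$. Both matrices equal
$$Y=\tfrac12K(K+nI)+D(I+\chi^2)D\succeq0.$$
So the link contributes at most $\operatorname{tr}Y\omega(I-\omega)$ to the right side. Consequently $\sum_e(\alpha_e+\beta_e)\le0$, where
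$$\alpha_e=\tfrac12\operatorname{tr}\big[nK^2\omega^2-K(K+nI)\,\omega(I-\omega)\big],$$
$$\beta_e=2n\operatorname{tr}(\chi D\omega D\omega)-\operatorname{tr}\big[D(I+\chi^2)D\,\omega(I-\omega)\big].$$

Put $\Delta=n(1-\theta)I-(I-\omega)$. Then $\Delta\succ0$, because $n(1-\theta)\ge n/g$ and $I-\omega\prec(n/g)I$. From $K\omega-(I-\omega)=(1-\theta)K$ we obtain
$$nK\omega-(K+nI)(I-\omega)=K\Delta.\tag{10}$$
It follows that $\alpha_e=\frac12\operatorname{tr}(K^2\omega\Delta)\ge0$, with equality only if $K=0$.

Equation (10) also gives $n\chi\omega\succeq I-\omega$. Work in an orthonormal eigenbasis of $K$, where $\omega$ has diagonal entries $\omega_a$. Using $I+\chi^2\preceq2I$ and the symmetry of $D$, we get
$$\beta_e\ge2\sum_{a,b}D_{ab}^2(1-\omega_a)(\omega_b-\omega_a)=\sum_{a,b}D_{ab}^2(\omega_a-\omega_b)^2\ge0.$$
Hence $K=0$ on every link. Since $C_h\succ0$, every $A_h$ is zero. ∎

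Suppose now that some model $A_0$ has $\mathcal I<(1-1/g)\mathcal I_{\rm BP}$. Choose a bounded $C^1$ function $\phi:\mathbb R\to\mathbb R$ with $0\le\phi'\le1-1/g$ and
$$\phi(r)=(1-1/g)\,r\qquad\text{for }0\le r\le\mathcal I_{\rm BP}(A_0).$$
Since $\mathcal I\ge\frac12\log(1+\|A\|^2)$, the function $\mathcal I-\phi(\mathcal I_{\rm BP})$ attains its minimum over all choices of the blocks $A_h$. It is negative at $A_0$ and zero at $A=0$, so the minimizer is nonzero. By P 1.2, the minimizer satisfies the hypothesis of Property 3 with $\theta=\phi'(\mathcal I_{\rm BP})$. This is a contradiction.

To see that the constant is sharp, consider a ring of $g$ scalar agents with $y_e=\sqrt s\,(x_i-x_j)+z_e$, as in the DC power flow example of [1]. Equation (3) gives $K_h=\kappa$, where $\kappa(1+\kappa)=s$, and $P_i^{-1}=S_e=1+2\kappa$. The eigenvalues of $I+A^TA$ are
$$1+s|1-\zeta|^2=|1+\kappa-\kappa\zeta|^2,\qquad\zeta^g=1.$$
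Therefore
$$\mathcal I_{\rm BP}=g\log(1+\kappa),\qquad \mathcal I=\log\big[(1+\kappa)^g-\kappa^g\big],\tag{11}$$
and $\mathcal I/\mathcal I_{\rm BP}\to1-1/g$ as $s\to\infty$.

On a general network, place this model in the first coordinates along a shortest cycle and set all other coefficients to zero. By continuity, the infimum of the ratio is unchanged if the blocks must have full column rank, whenever the dimensions allow this. We have proved the following result.

**Theorem 1.** *Every pairwise linear Gaussian model on a network of girth $g$ satisfies*
$$\mathcal I\ge\Big(1-\frac1g\Big)\mathcal I_{\rm BP}.$$
*For each such network and each choice of dimensions, $1-1/g$ is the largest constant with this property.*

### Understatement of the information

For the opposite direction, we treat agents and links alike. Let $B$ be the symmetric block matrix on $\mathcal F$ with $B_{e,i}=A_{e,i}=B_{i,e}^T$ and all other blocks zero. Then $\Gamma=(I+B^2)^{-1}$ is the direct sum of $\Sigma$ and $\Omega$. For $h=(e,i)$, put
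$$G_{i\to e}=C_h,\qquad G_{e\to i}=\Lambda_h,\qquad G_i=P_i,\qquad G_e=S_e^{-1}.$$
Equations (3) and (4) become
$$G_{v\to v'}^{-1}=I+\sum_{p\sim v,\ p\ne v'}B_{vp}G_{p\to v}B_{pv},\qquad G_v^{-1}=I+\sum_{p\sim v}B_{vp}G_{p\to v}B_{pv}.\tag{12}$$
Let $\delta$ be the smallest eigenvalue among all the $G_v$, and let $t=1-\delta$. Then $G_{v\to v'}\succeq G_v\succeq\delta I$.

Let $G^{(k)}$ denote the iterates of (12), started from $G^{(0)}=0$. Define $\lambda_0=0$ and $\lambda_{k+1}=1/(\delta+t\lambda_k)$, so that
$$\lambda_k=\frac{1-(-t)^k}{1-(-t)^{k+1}}.$$
For both messages and beliefs, we claim that $G^{(k)}\succeq\lambda_kG$ for even $k$ and $G^{(k)}\preceq\lambda_kG$ for odd $k$. If the claim holds for an even $k$, then $\lambda_k\le1$, and $I\succeq\delta G^{-1}$ gives
$$[G^{(k+1)}]^{-1}\succeq\lambda_kG^{-1}+(1-\lambda_k)I\succeq(\delta+t\lambda_k)G^{-1}.$$
For odd $k$ we have $\lambda_k\ge1$, and both inequalities reverse. The claim follows by induction.

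Next we compare $\Gamma$ with a finite tree, a standard device (cf. [3, 6]). Let $d$ be the largest odd integer less than $g$. The ball of radius $d$ about any vertex $v$ of $\mathcal F$ induces a tree. Let $B'$ be the restriction of $B$ to this ball, and let $U$ be its set of vertices at even distance from $v$. All neighbors of $U$ lie in the ball, and the ball is bipartite, so
$$\Gamma_{UU}\succeq\big[(I+B^2)_{UU}\big]^{-1}=\big[(I+B'^2)^{-1}\big]_{UU}.$$
The matrix $(I+B'^2)^{-1}$ is the real part of $(I+\sqrt{-1}\,B')^{-1}$. Eliminating vertices of $I+\sqrt{-1}\,B'$ from the leaves inward is exactly recursion (12). Hence
$$\Gamma_{vv}\succeq G_v^{(d+1)}\succeq\lambda_{d+1}G_v.\tag{13}$$

Fix $L>0$ and define
$$F(\epsilon)=\max\big\{\mathcal I-(1+\epsilon)\mathcal I_{\rm BP}\ :\ \|A_h\|\le L\text{ for all }h\big\}.$$
This function is nonnegative, convex and Lipschitz. Consider a maximizer for some $\epsilon>0$. The variations in P 1.2 with $X\preceq0$ and small $\tau>0$ preserve the constraints. Thus $\Gamma_{vv}\preceq G_v-\epsilon(I-G_v)$ at every vertex. Evaluating this and (13) on an eigenvector with eigenvalue $\delta$ gives
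$$0\le\lambda_{d+1}\delta\le\delta-\epsilon t.\tag{14}$$

If the maximizer is nonzero, then $t>0$, and (14) yields
$$\epsilon\le\frac{t^d(1-t^2)}{1+t^{d+2}}\le\frac1{d+2}\le\frac1g.$$
The middle inequality is equivalent to $(d+2)t^d\le1+(d+3)t^{d+2}$. To verify it, apply the arithmetic–geometric mean inequality to two copies of $\frac12$ and $d$ copies of $(1+3/d)t^{d+2}$, and use $(1+3/d)^d\ge4$. Therefore $F(\epsilon)=0$ for $\epsilon>1/g$, and by continuity $F(1/g)=0$.

Inequality (14) also gives $1/\delta\le1+1/\epsilon$ at every maximizer. Since $\Lambda_h\succeq\delta I$, we have
$$(I+A^TA)_{ii}\preceq\delta^{-1}P_i^{-1}\preceq\delta^{-2}I.$$
Hadamard's inequality and $F(\epsilon)\ge0$ then show that $\mathcal I_{\rm BP}\le\mathcal I\le N\log(1+1/\epsilon)$ at the maximizer. Wherever $F$ is differentiable, $-F'(\epsilon)$ equals this value of $\mathcal I_{\rm BP}$. Hence
$$F(0)\le N\int_0^{1/g}\log\Big(1+\frac1\epsilon\Big)\,d\epsilon\le\frac Ng\big(1+\log(g+1)\big).$$
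Since $L$ is arbitrary, we obtain the second result.

**Theorem 2.** *Every pairwise linear Gaussian model on a network of girth $g$ satisfies*
$$\mathcal I-\mathcal I_{\rm BP}\le\frac1g\min\big\{\mathcal I_{\rm BP},\ N(1+\log(g+1))\big\}.$$
*Together with Theorem 1, this shows that the supremum of $|\mathcal I-\mathcal I_{\rm BP}|/\mathcal I_{\rm BP}$ over the nonzero models on that network is exactly $1/g$.*

Changing one difference on the ring into a sum replaces $-\kappa^g$ by $+\kappa^g$ in (11). Then $\mathcal I-\mathcal I_{\rm BP}\to\log2=(N/g)\log2$. The additive bound is therefore optimal up to its logarithmic factor.

### Consequences for the belief covariances

Replace $A$ by $\sqrt s\,A$, and let
$$V(s)=\sum_i\operatorname{tr}(I-\Sigma_{ii}),\qquad V_{\rm BP}(s)=\sum_i\operatorname{tr}(I-P_i)$$
be the true and the reported reductions in variance. By P 1.2, they are the derivatives of $2\mathcal I$ and $2\mathcal I_{\rm BP}$ with respect to $\log s$. For $\mathcal I$, this is the I-MMSE relation [11]. Thus, on a logarithmic SNR axis and up to any SNR, the area under $V$ differs from the area under $V_{\rm BP}$ by at most a fraction $1/g$ of the latter.

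As $s\to\infty$, we have $V(s)\to\operatorname{rank}A$. The summands in (3) and (4) take the form $A_h^T(s^{-1}I+A_{\bar h}C_{\bar h}A_{\bar h}^T)^{-1}A_h$. By monotonicity, $V_{\rm BP}(s)$ increases to a limit $r_{\rm BP}\le N$. Dividing the bounds of Theorems 1 and 2 by $\frac12\log s$ gives
$$\Big(1-\frac1g\Big)r_{\rm BP}\le\operatorname{rank}A\le r_{\rm BP}.\tag{15}$$
In particular, if all belief covariances vanish with the noise, then at most $N/g$ dimensions are actually unobservable. The ring attains this number. Rank bounds of a related kind, for design matrices, are obtained by matrix scaling in [12].

The pairwise form of (1) is essential. In the model of [2], let each of $m\ge2$ scalar agents observe its own noisy copy of $\sqrt s\sum_ix_i$. Then $\operatorname{rank}A=1$. The fixed point of (12) satisfies $G^{-1}=1+(m-1)sG$, so every belief variance $1/(1+msG)$ tends to zero and $r_{\rm BP}=m$. Thus no universal factor such as $3/2$ exists for that model.

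Finally, rings of lengths $g$ and $kg$ have identical computation trees. By (11), the ratio of their information per agent tends to $1-1/g$ as first $s$ and then $k$ grow. Hence, on networks of girth at least $g$, no rule that uses only the computation trees can guarantee an interval for the information per agent whose endpoint ratio is below $g/(g-1)$. BP attains this ratio up to an additive term independent of the SNR.

## 4. Conclusion

In this paper, we have measured how much information the limit matrices of Gaussian BP can misreport in the pairwise linear Gaussian model. On every network with a cycle, the worst-case relative error is exactly the reciprocal of the girth, whatever the degrees and dimensions. Overstatement can grow without bound with the SNR, whereas understatement stays bounded. We have not determined the best constants for understatement, nor whether $V(s)\ge(1-1/g)V_{\rm BP}(s)$ holds at each finite SNR.
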